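\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Near-Optimal Online Charging of Electric Vehicles with Independent Arrivals from a Constant Number of Logged Days}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A station that charges plug-in electric vehicles (PEVs) knows neither its future arrivals nor their distribution, but it has records of earlier days. We show that a constant number of recorded days is almost as good as knowing the distribution. We assume slotted time, a quadratic cost, individual rate limits, independent and identically distributed days, and arrivals that are independent across slots, as in time-varying Poisson traffic. From $2^{O(1/\epsilon)}$ logged days, our algorithm SPLICE achieves an expected cost within a factor $1+\epsilon$ of the best online policy that knows the distribution. The number of days does not depend on the horizon, the number of PEVs or the distribution. It is polynomial in $1/\epsilon$ if parking times are at most a known constant multiple of minimum charging times. SPLICE always meets every deadline and runs in polynomial time for fixed $\epsilon$. Under the same assumptions, we prove that the best online policy costs at most $e/(e-1)\approx1.582$ times the offline optimum in expectation. This constant is tight for policies that fix each schedule at plug-in. Finally, for Poisson traffic, one logged day gives a relative gap to the offline optimum of at most $12$ times the largest charger rating divided by the mean station load.
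\end{abstract}

\section{INTRODUCTION}
\subsection{Background and Contributions}
A station that serves plug-in electric vehicles (PEVs) pays a convex cost for its total load, and it must set each rate before it knows who will arrive next. Tang, Bi and Zhang \cite{tbz} studied this problem with a quadratic cost and individual rate limits, when neither the arrivals nor their distribution are known. Their algorithm ORCHARD plans as if no further PEV will come, and then multiplies the total rate by a factor $q$. In their experiments with time-varying Poisson traffic, the best $q$ depended on the traffic and had to be tuned.

This raises a more basic question. Can a station that does not know its traffic do as well as the best of \emph{all} online policies for that traffic, and how much data does it need? The best policy solves a stochastic dynamic program whose state lists the residual demand, deadline and rate limit of every parked PEV. One would expect the necessary data to grow with the horizon and with the variety of PEVs.

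In this paper, we show that it does not. We assume that days are independent and identically distributed, that arrivals in different slots are independent, and that the expected offline cost is finite. Our results are as follows.

\begin{enumerate}
\item We propose the algorithm SPLICE, which uses $2^{O(1/\epsilon)}$ logged days and is within $1+\epsilon$ of the best online policy in expectation (Theorem~\ref{thm:main}). If no PEV parks for more than $K$ times its minimum charging time and $K$ is known, then $\mathrm{poly}(K/\epsilon)$ days suffice. SPLICE is feasible on every input and takes polynomial time for fixed $\epsilon$.
\item The main structural step is that limiting every PEV to $K$ times its average rate raises the optimal \emph{online} cost by a factor of only $1+O(1/\log K)$ (Theorem~\ref{thm:cap}). This holds even for dependent arrivals.
\item The best online policy is within $e/(e-1)$ of the offline optimum in expectation (Theorem~\ref{thm:prophet}). The constant is tight for policies that fix each schedule at plug-in (Theorem~\ref{thm:tight}).
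\item For Poisson traffic, a much simpler algorithm needs only one logged day. Its ratio to the offline optimum is at most $1+12U_{\max}/\bar s$, where $U_{\max}$ bounds the rate limits and $\bar s$ is the mean load (Theorem~\ref{thm:one}).
\end{enumerate}

The constants in the first result are far too large for direct use. Its point is that they depend on $\epsilon$ alone. We do not determine the best dependence on $\epsilon$, for which our lower bound is $\Omega(1/\epsilon)$ days. For unrestricted online policies, we only locate the worst ratio to the offline optimum between $9/8$ and $e/(e-1)$.

\subsection{Related Work}
Without rate limits, the problem is the speed scaling problem of Yao, Demers and Shenker \cite{yds}. For quadratic cost, their algorithm Optimal Available (OA) is $4$-competitive \cite{bkp}, and the accelerated version qOA is about $2.39$-competitive \cite{qoa}. Winschermann et al.\ \cite{wins} proved that OA remains $4$-competitive with rate limits. The ratio $2.39$ is stated for ORCHARD in \cite{tbz}, but Section~\ref{sec:orchard} gives an instance on which it is exceeded. These are worst-case ratios, whereas ours are ratios of expectations.

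When the traffic is known, Gaujal et al.\ \cite{gaujal} compute optimal speeds by dynamic programming over an exponentially large state space. Tang and Zhang \cite{mpc} replace future arrivals by their means. Nakahira et al.\ \cite{nfw} find the best distributed policies for Poisson arrivals and bound their gap to centralized ones.

General sample bounds for multistage stochastic programs grow with the dimension and the number of stages \cite{sn}. Horizon-free bounds are known for selling a single item \cite{rww,jkms} and for base-stock inventory policies \cite{xmx}, where the state is one number. One sample suffices for resource allocation with large budgets \cite{gsw}. To our knowledge, Theorem~\ref{thm:main} is the first such bound against the optimal online policy for deadline scheduling, with or without rate limits.

We use several known ideas. Nested simulation of bounded depth is used for optimal stopping in \cite{gc}, and stochastic gradient steps on multistage policies are used in \cite{zj}. Both assume a simulator, whereas we reuse one logged day for an entire step. Our convergence calculation is the standard one \cite{njls}. Maximal functions entered speed scaling in \cite{bkp}, and the effect of shortened windows on the \emph{offline} optimum is bounded in \cite{bamas}. Section~\ref{sec:one} is an online-to-batch conversion \cite{ccg} with the increasing weights of \cite{lsb}.

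Section~\ref{sec:model} gives the model and reduces it to one with bounded rates. Section~\ref{sec:online} presents and analyzes SPLICE. Section~\ref{sec:one} treats a single logged day. Section~\ref{sec:limits} contains the lower bounds, and Section~\ref{sec:end} concludes.

\section{Optimal PEV Charging Scheduling}\label{sec:model}
\subsection{Problem Formulation}
A day has slots $1,\dots,T$. PEV $i$ parks during the window $I_i=\{r_i,\dots,d_i\}$ of $n_i$ slots. It has a demand $D_i>0$ and a rate limit $U_i\in(0,\infty]$, and its \emph{average rate} $v_i=D_i/n_i$ is at most $U_i$. These data are revealed at the start of slot $r_i$. A schedule $x$ is \emph{feasible} if $x_{it}=0$ outside $I_i$ and
\[
0\le x_{it}\le U_i,\qquad \sum_t x_{it}=D_i .
\]
Its load is $s_t=\sum_i x_{it}$. The cost in \cite{tbz} is $\sum_t(as_t+bs_t^2)$ with $a\ge0$ and $b>0$. The linear part is the same for all feasible schedules, so our upper bounds on ratios carry over from the case $a=0$, $b=1$. We consider that case throughout, and write
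\[
|s|^2=\sum_t s_t^2,\qquad \|s\|^2=\E|s|^2 .
\]

A random day is $\omega=(\omega_1,\dots,\omega_T)$, where $\omega_t$ is the finite list of PEVs arriving in slot $t$. A PEV is labelled by its arrival slot and its position in that list. Let $\F_t$ be generated by $\omega_1,\dots,\omega_t$. A schedule is \emph{online} if each $x_{it}$ is $\F_t$-measurable. By convexity, randomization does not lower the expected cost.

\begin{definition}
The traffic is \emph{independent} if $\omega_1,\dots,\omega_T$ are independent. It is \emph{Poisson} if the tuples $(r_i,d_i,D_i,U_i)$ form a Poisson point process with an arbitrary finite intensity measure $\Lambda$.
\end{definition}

Poisson traffic is independent. Let $\Psi^*$ be the expected cost of the offline optimum. We always assume $\Psi^*<\infty$. Let $\Psi^{\on}$ be the infimum of $\|s\|^2$ over feasible online schedules, which may depend on the law of $\omega$. Clearly $\Psi^*\le\Psi^{\on}$.

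For $f\ge0$, let $Mf(t)$ be the largest average of $f$ over an interval of slots containing $t$. The Hardy--Littlewood inequality \cite{hl}, applied to each of the two one-sided maximal functions of the step function $f$, gives
\begin{equation}\label{eq:hl}
\sum_t Mf(t)^p\le2\Big(\frac p{p-1}\Big)^p\sum_t f_t^p\qquad(p>1).
\end{equation}
The constant is $8$ for $p=2$ and is below $13$ for $p=4/3$.

Let $A_t=\sum_{i:t\in I_i}v_i$ be the load when all PEVs charge at their average rates. For every feasible load $s$,
\[
|A|^2=\sum_iD_i\avg_{I_i}A\le\sum_t s_t\,MA(t)\le\sqrt8\,|s|\,|A| .
\]
This recovers the bound of \cite{yds}:
\begin{equation}\label{eq:avr}
|A|^2\le8|s|^2 .
\end{equation}

\subsection{Model Transformation}
An optimal policy may deliver a whole demand in a tiny part of a window, which makes it hard to learn. For $K\ge1$ we therefore introduce the reduced limits
\[
\bar U_i=\min\{U_i,Kv_i\},
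\]
and let $\Psi_K^{\on}$ be the optimal online cost under them. We show in this subsection that $\Psi_K^{\on}$ tends to $\Psi^{\on}$ at a rate that does not depend on the traffic.

A \emph{proposal} is an online array $y$ with $0\le y_{it}\le\bar U_i$ on $I_i$ and $y_{it}=0$ elsewhere. Its \emph{shortfall} is $h_i=(D_i-\sum_ty_{it})_+$. Its \emph{completion} is the online schedule
\begin{equation}\label{eq:complete}
\hat x_{it}=\min\big\{\hat R,\ \max\{y_{it},\ \hat R-\bar U_i(d_i-t)\}\big\},\quad t\in I_i,
\end{equation}
where $\hat R=D_i-\sum_{u<t}\hat x_{iu}$.

\begin{lemma}\label{lem:complete}
The completion is feasible under the limits $\bar U_i$, and $\sum_t(\hat x_{it}-y_{it})_+\le h_i$.
\end{lemma}
\emph{Proof:} By induction, $0\le\hat R\le\bar U_i(d_i-t+1)$ at the start of slot $t$, which gives feasibility. Suppose that $t$ is the first slot with $\hat x_{it}>y_{it}$. The PEV was unfinished before $t$, so $\hat x_i=y_i$ there. After $t$ it charges at rate $\bar U_i$. Hence $\hat x_i\ge y_i$ in all slots, and the total difference is $h_i$. \hfill$\blacksquare$

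Let $K=L^2$ for an integer $L\ge16$. Call PEV $i$ \emph{loose} if $U_i>Kv_i$ and $n_i>K$. Every feasible schedule already obeys $\bar U_i$ for the other PEVs, because $n_i\le K$ implies $D_i\le Kv_i$. For a loose PEV, put $d_i'=d_i-\lfloor n_i/L\rfloor$. We first show that the loose PEVs can be finished early if their limits are ignored.

\begin{lemma}\label{lem:early}
Let $x$ be a feasible online schedule with load $s=s^0+s^1$, where $s^1$ is the load of the loose PEVs. There is an online $z\ge0$ that delivers $D_i$ to each loose PEV within $\{r_i,\dots,d_i'\}$, such that $\tilde s=s^0+\sum_iz_i$ satisfies
\[
|\tilde s|\le\Big(1+\frac6{\ln(L-1)}\Big)|s| .
\]
\end{lemma}
\emph{Proof:} All sums over $i$ are over loose PEVs. Put $R_{it}=D_i-\sum_{u<t}x_{iu}$ and
\[
G_t=\max_{t'\ge t}\ \frac1{t'-t+1}\sum_{i:\,r_i\le t,\ d_i\le t'}R_{it}.
\]
Then $G_t$ is known in slot $t$, and $G_t\le Ms(t)$. Let $\eta=2/\ln(L-1)$. In slot $t$, let $z$ spend the capacity $s_t^1+\eta G_t$ on the unfinished loose PEVs in increasing order of $d_i'$. The bound on $|\tilde s|$ follows from (\ref{eq:hl}).

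Suppose that $t_2$ is the first missed deadline $d'_i$. Take the longest interval $[t_1,t_2]$ in which all capacity went to PEVs with $d_i'\le t_2$. Those with $r_i<t_1$ were finished before $t_1$. So it suffices to prove, for all $t_1\le t_2$,
\begin{equation}\label{eq:edf}
\sum_{i:\,t_1\le r_i,\ d_i'\le t_2}D_i\le\sum_{t=t_1}^{t_2}(s_t^1+\eta G_t).
\end{equation}
Let $\mathcal S$ consist of the PEVs on the left with $u_i:=d_i-t_2\ge1$. The left side is at most $\sum_{t=t_1}^{t_2}s_t^1+\sum_{i\in\mathcal S}R_{i,t_2+1}$.

For $i\in\mathcal S$ we have $u_i\le n_i/L$, and hence $r_i\le t_2+1-(L-1)u_i$. If $u_i\le u\le(L-1)u_i$, the slot $t=t_2+1-u$ therefore satisfies $t_1\le r_i\le t\le t_2$ and $d_i\le t+2u-1$. Bounding each $G_t$ from below by the PEVs due within $2u$ slots gives
\[
\sum_{t=t_1}^{t_2}G_t\ge\sum_{i\in\mathcal S}R_{i,t_2+1}\sum_{u=u_i}^{(L-1)u_i}\frac1{2u}\ge\frac1\eta\sum_{i\in\mathcal S}R_{i,t_2+1}.
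\]
This proves (\ref{eq:edf}). \hfill$\blacksquare$

We now use the time gained to impose the reduced limits. The idea is that each loose PEV has a martingale price, and the load can lie below this price in only a $1/K$ fraction of its window.

\begin{theorem}\label{thm:cap}
For every traffic law, independent or not, and $K=L^2$ with an integer $L\ge16$,
\[
\Psi_K^{\on}\le\big(1+L^{-1/2}\big)^4\Big(1+\frac6{\ln(L-1)}\Big)^2\Psi^{\on}.
\]
\end{theorem}
\emph{Proof:} Fix a feasible online $x$ of finite expected cost, and take $s^0,z,\tilde s$ from Lemma~\ref{lem:early}. We keep $x$ on the PEVs that are not loose. Below, $i$ ranges over loose PEVs, and $\beta=L^{-1/2}$.

\textit{Step 1: Prices.} Fix $\mu>0$. Among proposals $y$ for the loose PEVs, minimize
\[
\|\lambda\|^2+\mu\,\E\sum_ih_i^2,\qquad\text{where }\lambda=s^0+\sum_iy_i .
\]
We have $\sum_iy_i\le KA$ and $(\sum_iD_i)^2\le T|s|^2$. Thus the proposals form a bounded closed convex set for the Hilbert norm $(\E\sum_{i,t}y_{it}^2)^{1/2}$. The objective is convex, and it is continuous on this set by dominated convergence. So a minimizer exists.

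For this minimizer, define the martingales $\gamma_{it}=\mu\E[h_i\mid\F_t]$. Varying $y_{it}$ on an $\F_t$-measurable event shows that, almost surely for $t\in I_i$,
\begin{equation}\label{eq:kkt}
y_{it}=\begin{cases}Kv_i,&\text{if }\lambda_t<\gamma_{it},\\0,&\text{if }\lambda_t>\gamma_{it}.\end{cases}
\end{equation}
Let $H_i=\{t\in I_i:\lambda_t<\gamma_{it}\}$. If $t\in H_i$, then $\gamma_{it}>0$, which forces $\sum_{u\le t}y_{iu}<D_i$. Applying this to the last slot of $H_i$ gives
\begin{equation}\label{eq:few}
\#H_i\le n_i/L^2 .
\end{equation}

Define
\[
\lambda_t'=\max\Big\{\lambda_t,\ \max_{i:\,r_i\le t\le d_i'}\gamma_{it}\Big\}.
\]
By (\ref{eq:kkt}), and because $y$ and $z$ are online,
\begin{align*}
\E\sum_t\lambda_ty_{it}&\le\E\sum_t\gamma_{it}y_{it}=\mu\E\Big[h_i\sum_ty_{it}\Big]\\
&\le\mu\E[h_iD_i]=\E\sum_t\gamma_{it}z_{it}\le\E\sum_t\lambda_t'z_{it}.
\end{align*}
Summing over $i$, adding the load $s^0$, and using the Cauchy--Schwarz inequality, we get
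\begin{equation}\label{eq:cs}
\|\lambda\|^2\le\|\lambda'\|\,\|\tilde s\| .
\end{equation}

\textit{Step 2: Covering.} We show that $\lambda'$ is hardly larger than $\lambda$. Fix $\theta>0$. Call slot $t$ \emph{bad} if $\lambda_t\le\theta$ and $\lambda_t'>(1+\beta)\theta$, and let $N_\theta$ be the number of bad slots.

Scan the slots from left to right. Suppose that slot $\tau$ is not yet covered, and that $\gamma_{i\tau}>(1+\beta)\theta$ for some $i$ with $r_i\le\tau\le d_i'$. Choose the first such $i$. Cover the longest interval $J\subseteq I_i$ starting at $\tau$ on which $\gamma_{it}>\theta$, and resume after $J$. The resulting intervals are disjoint and contain all bad slots. The event that one starts at $\tau$ with PEV $i$ belongs to $\F_\tau$. The bad slots of that interval lie in $H_i$, so there are at most $n_i/L^2$ of them.

On this event, write $\E_\tau=\E[\,\cdot\mid\F_\tau]$ and $\gamma=\gamma_{i\tau}$. Stop the martingale when it first falls to $\theta$ or below. Optional stopping gives
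\[
\E_\tau\big[(\gamma_{it}-\theta)\one\{t\in J\}\big]\ge\gamma-\theta\qquad(\tau\le t\le d_i).
\]
There are at least $n_i/L$ such slots $t$. On $J\setminus H_i$ we have $\gamma_{it}-\theta\le(\lambda_t-\theta)_+$. For the other slots, the event $\{t\in J\cap H_i\}$ belongs to $\F_t$, so (\ref{eq:few}) gives
\[
\E_\tau\sum_{t\in J\cap H_i}\gamma_{it}=\mu\E_\tau\big[h_i\,\#(J\cap H_i)\big]\le\frac{\gamma n_i}{L^2}.
\]
Since $\gamma\le2(\gamma-\theta)/\beta$ and $\beta L\ge4$, it follows that
\[
\E_\tau\sum_{t\in J}(\lambda_t-\theta)_+\ge\frac{n_i(\gamma-\theta)}L-\frac{\gamma n_i}{L^2}\ge\frac{n_i\beta\theta}{2L}.
\]
We sum over the disjoint intervals and use $1/(\beta L)=\beta$:
\begin{equation}\label{eq:bad}
\E N_\theta\le\frac{2\beta}\theta\,\E\sum_t(\lambda_t-\theta)_+ .
\end{equation}
Slot $t$ is bad exactly when $\lambda_t\le\theta<\lambda_t'/(1+\beta)$. Therefore (\ref{eq:bad}) gives
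\[
\frac{\|\lambda'\|^2}{(1+\beta)^2}\le\|\lambda\|^2+\int_0^\infty2\theta\,\E N_\theta\dd\theta\le(1+2\beta)\|\lambda\|^2 .
\]
With (\ref{eq:cs}), this yields $\|\lambda\|\le(1+\beta)^2\|\tilde s\|$ for every $\mu$.

\textit{Step 3: Feasibility.} By Lemma~\ref{lem:complete}, completing $y$ gives a feasible load $\hat s$ with $|\hat s|\le|\lambda|+\sum_ih_i$. Comparison with the average-rate proposal shows that $\mu\E\sum_ih_i^2\le\|s^0+A\|^2$. As $\mu\to\infty$, the finite sum $\sum_ih_i$ thus tends to zero in probability. It is at most $\sum_iD_i$, so it also tends to zero in mean square. Hence $\Psi_K^{\on}\le(1+\beta)^4\|\tilde s\|^2$. Apply Lemma~\ref{lem:early} and take the infimum over $x$. \hfill$\blacksquare$

\section{Online Algorithm}\label{sec:online}
\subsection{Online PEV Charging and Performance Metric}
The station is given logs $\omega^1,\dots,\omega^k$ of $k$ earlier days. These and the current day $\omega$ are independent and have the same unknown law. We require feasibility for every day and all logs. Performance is the expected cost, taken over the logs and the current day. We compare it with $\Psi^{\on}$, which no amount of data can improve upon. The next subsection relates $\Psi^{\on}$ to the offline benchmark.

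\subsection{Plug-in Policies}
A \emph{plug-in policy} fixes the whole schedule of each PEV on arrival; that is, $x_i$ is $\F_{r_i}$-measurable. As is common for prophet inequalities, we let each arrival imitate the offline optimum on average. The analysis rests on the following inequality. Put $\kappa=e/(e-1)$, so that $\int_0^1(\kappa-u)^{-1}\dd u=1$.

\begin{lemma}\label{lem:max}
Let $m\ge0$, and let $\zeta_1,\dots,\zeta_T$ be independent with mean zero and finite variance. Then $Z=\max_r(\zeta_r)_+$ satisfies
\[
\E(m+Z)^2\le\kappa\Big(m^2+\sum_r\E\zeta_r^2\Big).
\]
\end{lemma}
\emph{Proof:} Fix $r$ and let $p(z)=\Pr(\zeta_r>z)$ for $z\ge0$. Since $p$ is nonincreasing, $(\int_0^\infty p)^2\ge\int_0^\infty2zp^2\dd z$. The positive and negative parts of $\zeta_r$ have the same mean $\int_0^\infty p$. By the Cauchy--Schwarz inequality,
\[
\E(\zeta_r)_-^2\ge\frac{(\int_0^\infty p)^2}{1-p(0)}\ge\int_0^\infty\frac{2zp^2}{1-p}\dd z .
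\]
Adding $\E(\zeta_r)_+^2=\int_0^\infty2zp\dd z$ gives
\[
\E\zeta_r^2\ge\int_0^\infty\frac{2zp}{1-p}\dd z\ge\int_0^\infty2z\ln\frac1{1-p}\dd z .
\]
Let $Q$ be the quantile function of $Z$. Summing over $r$ and using independence,
\[
\sum_r\E\zeta_r^2\ge\int_0^\infty2z\ln\frac1{\Pr(Z\le z)}\dd z=\int_0^1\frac{Q(u)^2}u\dd u .
\]
Finally, integrate $(m+Q)^2\le\kappa m^2/(\kappa-u)+\kappa Q^2/u$ over $0<u<1$. \hfill$\blacksquare$

\begin{theorem}\label{thm:prophet}
For independent traffic, some plug-in policy has expected cost at most $\kappa\Psi^*$. In particular, $\Psi^{\on}\le\frac e{e-1}\Psi^*$.
\end{theorem}
\emph{Proof:} Let $x^*$ be a measurable offline optimum with load $s^*$. Set $x_{it}=\E[x^*_{it}\mid\omega_{r_i}]$. This is a plug-in policy, and it is feasible by convexity.

Fix $t$. Let $X_r=\sum_{i:r_i=r}x^*_{it}$ and $Y_r=\E[X_r\mid\omega_r]$, so that $s_t=\sum_rY_r$. Put $m=\E s_t$ and $\zeta_r=Y_r-\E Y_r$. By independence, $\E[s_t\mid\omega_r]=m+\zeta_r$ and $\E s_t^2=m^2+\sum_r\E\zeta_r^2$. Since $X_r\ge0$,
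\begin{align*}
\E s_t^2&=\sum_r\E[Y_r(m+\zeta_r)]=\sum_r\E[X_r(m+\zeta_r)]\\
&\le\E[s_t^*(m+Z)]\le\big(\E(s_t^*)^2\cdot\kappa\,\E s_t^2\big)^{1/2},
\end{align*}
by Lemma~\ref{lem:max}. Thus $\E s_t^2\le\kappa\E(s_t^*)^2$ in every slot. \hfill$\blacksquare$

\subsection{The SPLICE Algorithm}
To approach $\Psi^{\on}$ itself, we take gradient steps in the space of all proposals. The gradient in slot $t$ depends on the rest of the day. We estimate it on the \emph{spliced day}
\[
\omega\oplus_t\omega^j=(\omega_1,\dots,\omega_t,\omega^j_{t+1},\dots,\omega^j_T).
\]
The parameters are $K\ge1$, $P=k^{1/3}$ and $\alpha=k^{-5/6}/4$. The procedure is summarized in Algorithm~\ref{alg:splice}, and its steps are as follows.

\textit{Step 1: Scales.} On any day, define
\[
C_t=\sum_{i:t\in I_i}\bar U_i,\qquad c_i=\big(\avg_{I_i}C^{3/2}\big)^{2/3}.
\]
The connected capacity $C_t$ is known in slot $t$. The number $c_i$ may depend on later arrivals.

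\textit{Step 2: Gradient steps.} Start from $y^1=0$. Given the proposal $y^j$ with shortfalls $h_i^j$, define the following function of a whole day:
\[
g^j_{it}=\sum_{i'}y^j_{i't}-Pc_i\one\{h_i^j>0\}.
\]
For $t\in I_i$, let
\begin{equation}\label{eq:step}
y^{j+1}_{it}(\omega)=\Big[y^j_{it}(\omega)-\alpha\frac{\bar U_i}{C_t}\,g^j_{it}(\omega\oplus_t\omega^j)\Big]_0^{\bar U_i},
\end{equation}
where the brackets denote clipping to $[0,\bar U_i]$. The right side uses only the logs and $\omega_1,\dots,\omega_t$. Hence, for fixed logs, $y^{j+1}$ is again a proposal.

\textit{Step 3: Charging.} Execute the completion of $\bar y=\frac1k\sum_{j=1}^ky^j$.

\begin{algorithm}[t]
\caption{SPLICE}\label{alg:splice}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$K$, logged days $\omega^1,\dots,\omega^k$}
\Output{charging rates $\hat x_{it}$}
\For{$t=1,\dots,T$}{
Read $\omega_t$ and set $\bar U_i=\min\{U_i,Kv_i\}$ for the new PEVs\;
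Evaluate $y^1_{it},\dots,y^k_{it}$ for all parked PEVs by the recursion (\ref{eq:step})\;
Apply (\ref{eq:complete}) to their average $\bar y_{it}$ and charge at rate $\hat x_{it}$\;
}
\end{algorithm}

\subsection{Derivation of the Performance Ratio}
For a fixed day, consider the convex function
\[
f(y)=\Big|\sum_iy_i\Big|^2+2P\sum_ic_ih_i .
\]
The array $2g^j$ is a subgradient of $f$ at $y^j$. Let $B_t=(M(C^{3/2})(t))^{2/3}$. Then $C_t\le B_t$, and $c_i\le B_t$ for $t\in I_i$. By (\ref{eq:hl}),
\begin{equation}\label{eq:B}
|B|^2\le13|C|^2 .
\end{equation}
The first lemma shows that the penalty in $f$ almost pays for the completion.

\begin{lemma}\label{lem:penalty}
On every day, the completion of a proposal $y$ has a load $\hat s$ with $|\hat s|^2\le f(y)+8P^{-1/2}|C|^2$.
\end{lemma}
\emph{Proof:} Let $s=\sum_iy_i$ and $\delta_{it}=(\hat x_{it}-y_{it})_+\le\bar U_i$. Since $\hat s_t\le C_t$, we have $\hat s_t^2\le s_t^2+2C_t\sum_i\delta_{it}$. Also $C_t\le Pc_i+C_t^{3/2}(Pc_i)^{-1/2}$. By Lemma~\ref{lem:complete},
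\[
\sum_tC_t\delta_{it}\le Pc_ih_i+P^{-1/2}\bar U_in_ic_i .
\]
It remains to note that $\sum_i\bar U_in_ic_i\le\sum_tC_tB_t\le4|C|^2$, by (\ref{eq:B}). \hfill$\blacksquare$

\begin{lemma}\label{lem:sgd}
For independent traffic, the expected cost of SPLICE is at most $\Psi_K^{\on}+16k^{-1/6}\|C\|^2$.
\end{lemma}
\emph{Proof:} Let $y^\circ$ be any online schedule that is feasible under the limits $\bar U_i$. It has no shortfall, so $\E f(y^\circ)$ is its expected cost. Below, sums are over pairs $(i,t)$ with $t\in I_i$, and expectations include the logs. Put
\[
\Delta_j=\E\sum\frac{C_t}{\bar U_i}(y^j_{it}-y^\circ_{it})^2 .
\]
Then $\Delta_1\le\|C\|^2$. Write $\hat g_{it}=g^j_{it}(\omega\oplus_t\omega^j)$. Clipping cannot increase the distance to $y^\circ_{it}$, so
\begin{equation}\label{eq:onestep}
\begin{aligned}
\Delta_{j+1}\le\Delta_j&-2\alpha\,\E\sum\hat g_{it}(y^j_{it}-y^\circ_{it})\\
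&+\alpha^2\,\E\sum\frac{\bar U_i}{C_t}\hat g_{it}^2 .
\end{aligned}
\end{equation}

Condition on $\omega^1,\dots,\omega^{j-1}$, which determine the functions $y^j$ and $g^j$, and fix $t$. By independence, $\omega\oplus_t\omega^j$ has the same law as $\omega$. The two days have the same PEVs in slot $t$, and the same values of $y^j_{it}$, $y^\circ_{it}$ and $C_t$. Thus, for each $t$ separately, we may replace $\hat g_{it}$ by $g^j_{it}(\omega)$ in both expectations of (\ref{eq:onestep}). Dependence between different slots is irrelevant, which is why one logged day suffices for the whole step.

By convexity, $2\sum g^j_{it}(y^j_{it}-y^\circ_{it})\ge f(y^j)-f(y^\circ)$. Moreover $|g^j_{it}|\le PB_t$, and $\sum_{i:t\in I_i}\bar U_i/C_t=1$ in each occupied slot. With (\ref{eq:B}), we obtain
\[
\Delta_{j+1}\le\Delta_j-\alpha\E[f(y^j)-f(y^\circ)]+13\alpha^2P^2\|C\|^2 .
\]
Summing over $j$ and using convexity again,
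\[
\E[f(\bar y)-f(y^\circ)]\le\Big(\frac1{\alpha k}+13\alpha P^2\Big)\|C\|^2\le\frac{8\|C\|^2}{k^{1/6}}.
\]
Apply Lemma~\ref{lem:penalty} and take the infimum over $y^\circ$. \hfill$\blacksquare$

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1]$ there are $K,k\le2^{O(1/\epsilon)}$, depending only on $\epsilon$, for which SPLICE has the following properties.
\begin{enumerate}
\item For every $T$ and every independent traffic law with $\Psi^*<\infty$, given $k$ independent logged days from that law, its expected cost is at most
\[
(1+\epsilon)\Psi^{\on}\le(1+\epsilon)\frac e{e-1}\Psi^* .
\]
\item For every day and arbitrary logs, it is feasible and costs at most $8K^2$ times the offline optimum of that day.
\item It uses $(T+1)^k\,\mathrm{poly}(N,T,k)$ real arithmetic operations, including roots, where $N$ is the number of PEVs in the logs and the current day.
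\end{enumerate}
If a number $K$ is known such that $U_i\le Kv_i$ for all PEVs almost surely, the same holds with this $K$ and $k=\lceil(128K^2/\epsilon)^6\rceil$.
\end{theorem}
\emph{Proof:} We have $C\le KA$, so $\|C\|^2\le8K^2\Psi^*$ by (\ref{eq:avr}). By Lemma~\ref{lem:sgd}, the expected cost is at most
\[
\Psi_K^{\on}+128K^2k^{-1/6}\Psi^{\on}.
\]
If $U_i\le Kv_i$ for all PEVs, then $\Psi_K^{\on}=\Psi^{\on}$, and the stated $k$ suffices. In general, Theorem~\ref{thm:cap} provides $K=2^{O(1/\epsilon)}$ with $\Psi_K^{\on}\le(1+\epsilon/2)\Psi^{\on}$, and we take $k=\lceil(256K^2/\epsilon)^6\rceil$. With Theorem~\ref{thm:prophet}, this proves 1).

Part 2) follows from Lemma~\ref{lem:complete}, the bound $\hat s\le KA$, and (\ref{eq:avr}).

For 3), evaluating $y^{j+1}$ on a whole day requires $y^j$ on that day and on $T$ spliced days, plus polynomial work. Each of these days has at most $N$ PEVs. To obtain the rates in slot $t$, we run this recursion on the day with no arrivals after $t$. \hfill$\blacksquare$

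Since $U_i=\infty$ is allowed, the theorem also covers classical speed scaling with quadratic power.

\section{A Low Complexity Algorithm from One Logged Day}\label{sec:one}
For a large station with Poisson traffic, much less data and computation are needed.

\subsection{Algorithm Description}
For prices $\pi\in\mathbb R^T$, let $\chi_i(\pi)$ be the cheapest feasible schedule of PEV $i$. It fills the slots of $I_i$ in increasing order of price, with ties broken by slot number.

\textit{Step 1:} Give each PEV of the logged day an independent uniform label $u_i\in[0,1]$. Process these PEVs in order of their labels to form the price path
\[
\pi(u)=\sum_{i:u_i\le u}2u_i\,\chi_i(\pi(u_i-)),\qquad0\le u\le1 .
\]

\textit{Step 2:} When PEV $i$ of the current day arrives, give it the schedule
\[
x_i=\int_0^12u\,\chi_i(\pi(u))\dd u .
\]

This is a convex combination of feasible schedules, so it is feasible. It needs no information about the other PEVs of the current day. With $N$ logged PEVs, the path has $N+1$ pieces, so each schedule takes $O((N+1)T\log T)$ operations.

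\subsection{Performance Guarantee}
\begin{theorem}\label{thm:one}
For Poisson traffic with $\sigma^2:=\E\sum_iU_iD_i<\infty$, this algorithm has expected cost at most $\Psi^*+12\sigma^2$. If all $U_i\le U_{\max}$ and $\bar s=\E\sum_iD_i/T>0$, this is at most $(1+12U_{\max}/\bar s)\Psi^*$.
\end{theorem}
\emph{Proof:} Let $\mathcal M\subseteq\mathbb R^T$ be the closure of the set of mean loads of feasible offline schedules. It is convex. Let $m$ be its point of least norm. By Jensen's inequality, $|m|^2\le\Psi^*$.

For fixed $\pi$, the vector $\bar\chi(\pi)=\int\chi_i(\pi)\,\Lambda(\mathrm di)$ lies in $\mathcal M$ and minimizes $\langle\pi,\cdot\rangle$ over $\mathcal M$. Also, every feasible schedule of PEV $i$ has squared norm at most $U_iD_i$.

The labelled log is a Poisson process with intensity $\Lambda(\mathrm di)\dd u$. By the compensation formula, $\phi(u)=\E|\pi(u)|^2$ is absolutely continuous, and almost everywhere
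\begin{align*}
\phi'(u)&\le4u\,\E\langle\pi(u),\bar\chi(\pi(u))\rangle+4u^2\sigma^2\\
&\le4u|m|\sqrt{\phi(u)}+4u^2\sigma^2\\
&\le2u^3|m|^2+2\phi(u)/u+4u^2\sigma^2 .
\end{align*}
Thus $(\phi/u^2)'\le2u|m|^2+4\sigma^2$. Since $|\pi(u)|\le2u\sum_{u_i\le u}D_i$, we have $\phi(u)/u^2\to0$ as $u\to0$. Therefore
\begin{equation}\label{eq:phi}
\E|\pi(1)|^2\le|m|^2+4\sigma^2 .
\end{equation}

Given the labelled log, the current load has mean
\[
\bar m=\int_0^12u\,\bar\chi(\pi(u))\dd u\in\mathcal M
\]
and total variance at most $\sigma^2$. The vector $\bar m$ is also the compensator of $\pi(1)$. Hence $\E\bar m=\E\pi(1)$ and $\E|\bar m-\pi(1)|^2\le\int_0^14u^2\sigma^2\dd u=\frac43\sigma^2$.

Put $\rho=\langle\E\bar m-m,m\rangle$, which is nonnegative by the choice of $m$. Then (\ref{eq:phi}) reads $\E|\pi(1)-m|^2+2\rho\le4\sigma^2$. Consequently,
\begin{align*}
\E|\bar m|^2-|m|^2&=2\rho+\E|\bar m-m|^2\\
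&\le2\rho+2\E|\pi(1)-m|^2+\tfrac83\sigma^2\le11\sigma^2 .
\end{align*}
Adding the variance proves the first claim. The second follows from $\sigma^2\le U_{\max}T\bar s$ and $\Psi^*\ge T\bar s^2$. \hfill$\blacksquare$

\section{Performance Limits}\label{sec:limits}
\subsection{The Need for Data and for Independence}
Take $T=3$ and rate limits $1$. One PEV always has window $\{1,2,3\}$ and demand $1$. With probability $p$, a second PEV has window $\{2,3\}$ and demand $2$. Suppose that the station charges $x$ in slot $1$. With the best continuation, its expected cost is
\[
x^2+2\Big(\frac{1-x}2+p\Big)^2+2p(1-p).
\]
This exceeds its minimum $\Psi^{\on}\le3$ by $\frac32(x-\frac{1+2p}3)^2$. There are three consequences.

First, for $p=1/4$ we get $\Psi^{\on}=9/8$ and $\Psi^*=\frac34\cdot\frac13+\frac14\cdot3=1$. So the bound $(1+\epsilon)\Psi^{\on}$ of Theorem~\ref{thm:main} cannot be replaced by $(1+\epsilon)\Psi^*$.

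Second, every estimator of $p$ from $k$ trials has mean squared error at least $1/(4(1+\sqrt k)^2)$ for some $p$ \cite{hodges}. So a ratio $1+\epsilon$ to $\Psi^{\on}$ requires $\Omega(1/\epsilon)$ days.

Third, independence cannot be dropped. Add a PEV in slot $1$ whose negligible demand is uniform on $n\gg k$ values. Mark each value independently with probability $1/4$, once for all days, and let the PEV of slot $2$ come exactly when the value is marked. A policy that knows the marks achieves the offline optimum. However, with probability at least $1-k/n$, the current value is not in the logs. Averaging over the marks shows that no fixed $k$ guarantees a ratio below $9/8$.

\subsection{Tightness for Plug-in Policies}
\begin{theorem}\label{thm:tight}
For every $\epsilon>0$ there is Poisson traffic on which every plug-in policy, even one that knows the law, has expected cost at least $(\kappa-\epsilon)\Psi^*$.
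\end{theorem}
\emph{Proof:} Fix $p>0$ and an integer $n$. For $0\le l<n$, put $\rho_l=e^{-pl}$ and $\phi_l=1/(\kappa-\rho_l)$. Let $T=W^{n-1}$ for a large integer $W$. At level $l$, divide the day into consecutive blocks of $W^l$ slots. Each block is the window of an independent Poisson number of PEVs, with mean $p$. These PEVs have average rate $\rho_l\phi_l$ and limit $2\phi_l$.

Offline, let each PEV charge evenly in those slots of its window where no PEV of a lower level is parked. If this is infeasible, let it use its average rate. For $l\ge1$, the free fraction of a block is an average of $W$ independent bounded variables of mean $\rho_l$. For $l=0$ it is $1$. So, as $W\to\infty$, with probability tending to one a given slot serves only the PEVs of its lowest occupied level $l$, each at rate $\phi_l+o(1)$. The load is bounded by the connected capacity, whose law does not depend on $W$. Hence
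\begin{equation}\label{eq:off}
\limsup_{W\to\infty}\Psi^*/T\le(p+p^2)\sum_l\rho_l\phi_l^2 .
\end{equation}

Now take a plug-in policy with load $s$. For a PEV $i$ of level $l\ge1$, the value $\E[A_t\mid\F_{r_i}]$ is the same for all $t\in I_i$ beyond the first $W^{l-1}$ slots. Call it $a_i$, and put $a_i=A_{r_i}$ at level $0$. At most a fraction $2/(\rho_lW)$ of $D_i$ fits into those first slots. Since $x_i$ is $\F_{r_i}$-measurable,
\[
\E\langle A,s\rangle\ge(1-O(1/W))\,\E\sum_iD_ia_i .
\]
The last expectation equals $\|A\|^2$. Indeed, if $N$ counts the PEVs of a block, then $\E[NA_t]$ is the same for all slots $t$ of that block. By the Cauchy--Schwarz inequality, $\|s\|\ge(1-O(1/W))\|A\|$, where
\[
\|A\|^2/T=\Big(p\sum_l\rho_l\phi_l\Big)^2+p\sum_l\rho_l^2\phi_l^2 .
\]

Divide by (\ref{eq:off}), and let $W\to\infty$, then $n\to\infty$, then $p\to0$. With $\phi(u)=1/(\kappa-u)$, the lower bound on the ratio tends to
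\[
\frac{(\int_0^1\phi)^2+\int_0^1u\phi^2}{\int_0^1\phi^2}=\kappa,
\]
because $\int_0^1\phi=1$ and $u\phi^2=\kappa\phi^2-\phi$. \hfill$\blacksquare$

\subsection{A Remark on ORCHARD}\label{sec:orchard}
ORCHARD shares its extra power among the PEVs in proportion to their unused rate limits. In the continuous-time model of \cite{tbz} with $a=0$, $b=1$ and $q=1.46$, take three PEVs whose windows, demands and limits are
\[
([0,3],6,3),\qquad([2,3],3,3),\qquad([0,H],5,H).
\]
As $H\to\infty$, all but a vanishing fraction of the extra power goes to the third PEV, which can absorb it since $9(q-1)<5$. The total rate tends to $2q$ on $[0,2)$ and to $5q$ on $[2,3)$. So the limiting cost is at least $33q^2$, while the offline cost tends to $27$. The ratio exceeds $2.6$, and scaling all demands and limits removes any additive constant. Thus the bound $2.39$ does not hold for the algorithm as specified in \cite{tbz}.

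\section{Conclusions}\label{sec:end}
For quadratic cost and arrivals that are independent across slots, a number of logged days depending only on $\epsilon$ suffices to charge within $1+\epsilon$ of the best online policy, with exact feasibility. That policy is within $e/(e-1)$ of the offline optimum in expectation. For Poisson traffic, one day brings the station close to the offline optimum once its mean load is large compared with one charger.

Two questions remain open. One is whether $\mathrm{poly}(1/\epsilon)$ days suffice with no bound on parking times. The other is the exact worst value of $\Psi^{\on}/\Psi^*$ for independent traffic.

\begin{thebibliography}{99}
\bibitem{tbz} W.~Tang, S.~Bi and Y.~J.~Zhang, ``Online coordinated charging decision algorithm for electric vehicles without future information'', arXiv:1310.3580, 2013.
\bibitem{yds} F.~Yao, A.~Demers and S.~Shenker, ``A scheduling model for reduced CPU energy'', \emph{Proc. FOCS}, 1995.
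\bibitem{bkp} N.~Bansal, T.~Kimbrel and K.~Pruhs, ``Speed scaling to manage energy and temperature'', \emph{J. ACM}, vol.~54, no.~1, 2007.
\bibitem{qoa} N.~Bansal, H.-L.~Chan, K.~Pruhs and D.~Katz, ``Improved bounds for speed scaling in devices obeying the cube-root rule'', \emph{Proc. ICALP}, 2009.
\bibitem{wins} L.~Winschermann, A.~Antoniadis, M.~E.~T.~Gerards, G.~Hoogsteen and J.~Hurink, ``Relating electric vehicle charging to speed scaling with job-specific speed limits'', \emph{Oper. Res.}, vol.~74, no.~3, pp.~1165--1186, 2026.
\bibitem{gaujal} B.~Gaujal, A.~Girault and S.~Plassart, ``Dynamic speed scaling minimizing expected energy consumption for real-time tasks'', \emph{J. Scheduling}, vol.~23, 2020.
\bibitem{mpc} W.~Tang and Y.~J.~Zhang, ``A model predictive control approach for low-complexity electric vehicle charging scheduling: Optimality and scalability'', \emph{IEEE Trans. Power Syst.}, vol.~32, no.~2, 2017.
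\bibitem{nfw} Y.~Nakahira, A.~Ferragut and A.~Wierman, ``Generalized exact scheduling: A minimal-variance distributed deadline scheduler'', \emph{Oper. Res.}, vol.~71, no.~2, 2023.
\bibitem{sn} A.~Shapiro and A.~Nemirovski, ``On complexity of stochastic programming problems'', in \emph{Continuous Optimization}, Springer, 2005.
\bibitem{rww} A.~Rubinstein, J.~Z.~Wang and S.~M.~Weinberg, ``Optimal single-choice prophet inequalities from samples'', \emph{Proc. ITCS}, 2020.
\bibitem{jkms} B.~Jin, T.~Kesselheim, W.~Ma and S.~Singla, ``Sample complexity of posted pricing for a single item'', \emph{Proc. NeurIPS}, 2024.
\bibitem{xmx} Y.~Xie, W.~Ma and L.~Xin, ``VC theory for inventory policies'', arXiv preprint, 2024.
\bibitem{gsw} R.~Ghuge, S.~Singla and Y.~Wang, ``Single-sample and robust online resource allocation'', \emph{Proc. STOC}, 2025.
\bibitem{gc} D.~A.~Goldberg and Y.~Chen, ``Beating the curse of dimensionality in options pricing and optimal stopping'', arXiv preprint, 2018.
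\bibitem{zj} J.~Zhang and P.~Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming'', arXiv preprint, 2025.
\bibitem{njls} A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming'', \emph{SIAM J. Optim.}, vol.~19, no.~4, 2009.
\bibitem{bamas} \'E.~Bamas, A.~Maggiori, L.~Rohwedder and O.~Svensson, ``Learning augmented energy minimization via speed scaling'', \emph{Proc. NeurIPS}, 2020.
\bibitem{ccg} N.~Cesa-Bianchi, A.~Conconi and C.~Gentile, ``On the generalization ability of on-line learning algorithms'', \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~9, 2004.
\bibitem{lsb} S.~Lacoste-Julien, M.~Schmidt and F.~Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method'', arXiv preprint, 2012.
\bibitem{hl} G.~H.~Hardy and J.~E.~Littlewood, ``A maximal theorem with function-theoretic applications'', \emph{Acta Math.}, vol.~54, 1930.
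\bibitem{hodges} J.~L.~Hodges and E.~L.~Lehmann, ``Some problems in minimax point estimation'', \emph{Ann. Math. Statist.}, vol.~21, no.~2, 1950.
\end{thebibliography}
\end{document}
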